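# The Critical Number of Splits for Sample Splitting as an M-Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A score is often built on a random part of a data set and then used as a covariate in a model fitted to the remainder. Kravitz, Carroll and Ruppert (2019) showed that the average of the estimates from $B$ such splits is asymptotically equivalent to the solution of the stacked estimating equations, provided $B$ grows more slowly than $n^{1/2}$. We show that the true limit on $B$ is $e^{\kappa n+o(n)}$, where $\kappa>0$ is given by a variational formula. Below this number the equivalence holds for every smooth function of the parameter, simultaneously in $B$. This needs only two moments, and neither differentiable estimating functions nor unbiased estimators. Above it, under an identifiability condition, some split has no estimate or the average of some smooth function diverges. We find the exact threshold for the parameter itself in two-stage logistic regression and in a family of Fieller problems. For smooth equations we also find the exact size of the gap between the two estimators.

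**Short title**: The Critical Number of Splits

## 1 Introduction

Many analyses first build a score and then assess it in a second model. When only one data set is available, the two steps can be assigned to disjoint random subsets. The answer then depends on the split, so it is common to draw $B$ splits and average the estimates.

Kravitz, Carroll and Ruppert (2019), henceforth KCR, found that this average agrees to first order with the estimator that solves both sets of estimating equations on the full sample. Their result (Section 4.3 and Appendix) is stated for splitting probability $1/2$. It assumes twice differentiable estimating functions, unbiased split estimators, and $B\to\infty$ with $B=o(n^{1/2-a})$, $a>0$.

Some restriction on $B$ is needed. As $B$ grows, increasingly unrepresentative splits are drawn, and one of them can ruin a mean. We locate the point at which this happens. There is a constant $\kappa>0$ such that the equivalence holds for all smooth functions of the parameter when $\limsup n^{-1}\log B<\kappa$, and does not when $\liminf n^{-1}\log B>\kappa$. The constant is the relative entropy needed to bias a split until its solution leaves the parameter space.

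Several related results allow multiple splits. Chernozhukov et al. (2018) treat a fixed number of repetitions. The closest recent result is that of Fava (2025), whose central limit theorem for split-sample Z-estimators lets the number of repetitions grow freely. His target is a data-dependent parameter defined by the fitted first stages, and he does not compare with the stacked estimator. Our converse shows that any statement for unrestricted $B$ needs a global condition that ordinary logistic regression violates. Ritzwoller and Romano (2023) choose $B$ by a stopping rule. Averages over subsamples for a single stage are studied by Bühlmann and Yu (2002) and Zou et al. (2021), and their second-order terms by Chen and Hall (2003) and Friedman and Hall (2007). To our knowledge, the largest admissible number of splits has not been determined before.

Our tools have precedents. Conditional large deviations for randomly weighted samples appear in Barbe and Bertail (1995) and Trashorras and Wintenberger (2014). The idea that rare resamples govern breakdown appears in Singh (1998).

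Section 2 gives an example and Section 3 defines the estimators. Section 4 states the general results, of which Theorem 3 is the main one. Section 5 works out two configurations and Section 6 is a discussion. Assumptions and proofs are in the Appendix.

## 2 Motivating Example: A Score for a Binary Outcome

To mimic their physical activity score, KCR simulate from
$$
\mathrm{pr}(W=1\mid X)=H(X^T\theta),\qquad \mathrm{pr}(Y=1\mid X)=H\{\beta f(X;\theta)\}, \tag{1}
$$
where $H$ is the logistic function, $f(X;\theta)=2+1.5(X^T\theta)^2$ and $\beta>0$. Suppose that $N$ subjects have $Y=0$. With probability $2^{-N}$, a fair split puts all of them in the training set, and the estimate of $\beta$ is infinite. The first stage can fail in a similar way, through a training set that is separated by a hyperplane.

At the exponential scale these are the only obstacles. Let $e_W$ and $e_Y$ be the Bayes error rates for predicting $W$ and $Y$ from $X$. Section 5.1 shows that, for normal $X$, the critical number of fair splits is
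$$
2^{\,n\min(e_W,\,e_Y)+o(n)}.
$$
Thus the more predictable an outcome is, the fewer splits can be averaged.

## 3 Sample Splitting Methodology

### 3.1 Basic Formulation

The observations $O_i=(W_i,Y_i,X_i,Z_i)$ are independent and identically distributed. The parameter $\gamma=(\theta,\beta)$ ranges over an open set $\Gamma\subset\mathbb R^p$. The two stages have estimating functions $\Psi(O,\theta)$ and $\mathcal K(O,\beta,\theta)$, of the same dimensions as $\theta$ and $\beta$. Stack them into $\Phi(O,\gamma)$ and put $M(\gamma)=E\Phi(O,\gamma)$. Let $\gamma_0$ be the zero of $M$, let $J$ be the derivative of $M$ there, and let $\Sigma=\mathrm{cov}\,\Phi(O,\gamma_0)$.

The stacked estimator $\widetilde\gamma$ solves $n^{-1}\sum_i\Phi(O_i,\gamma)=0$. If there are several solutions, we take one nearest to $\gamma_0$.

To allow discontinuous estimating functions, we use the convention from discontinuous differential equations. A point $\gamma$ *solves* $F=0$ if, for every neighborhood $N$ of $\gamma$, the closed convex hull of $F(N)$ contains $0$. For continuous $F$ this means $F(\gamma)=0$.

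### 3.2 A Single Split

Fix any $\pi\in(0,1)$. Let the $\delta_{ib}$ be independent Bernoulli$(\pi)$ variables, independent of the data. In split $b$, subject $i$ belongs to the training set if $\delta_{ib}=1$ and to the test set otherwise. The split equations are
$$
F_b(\gamma)=n^{-1}\sum_{i=1}^n\begin{pmatrix}\delta_{ib}\Psi(O_i,\theta)\\(1-\delta_{ib})\mathcal K(O_i,\beta,\theta)\end{pmatrix}=0. \tag{2}
$$
The split *fails* if (2) has no solution in $\Gamma$, or if either set has fewer than $p$ subjects. Otherwise $\widehat\gamma_b$ is a solution, chosen by a fixed measurable rule.

### 3.3 Many Splits

For a function $g$ on $\Gamma$, put
$$
\bar g_B=B^{-1}\sum_{b=1}^B g(\widehat\gamma_b).
$$
The identity function gives the KCR estimator $\bar\gamma_B=(\bar\theta_B,\bar\beta_B)$. A general $g$ stays within their framework: appending the equation $\tau-g(\gamma)=0$ to the second stage makes $\bar g_B$ a component of their estimator.

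We write $\mathrm{pr}^*$ and $E^*$ for probability and expectation given the data. Under $\mathrm{pr}^*$ the splits are independent and identically distributed. "With high probability" means with probability tending to one.

## 4 Asymptotic Theory

Assumptions (A1)–(A5) are listed in Appendix A.1. The first four are the usual conditions for asymptotic normality of $\widetilde\gamma$, together with a weak form of uniqueness of the split solutions. The fifth is an identifiability condition used only for the converse.

### 4.1 Single Split Asymptotics

Define
$$
I(\gamma)=\sup_{\lambda_1,\lambda_2}\;-E\log\left\{\pi e^{-\lambda_1^T\Psi(O,\theta)}+(1-\pi)e^{-\lambda_2^T\mathcal K(O,\beta,\theta)}\right\}. \tag{3}
$$
The expectation is outside the logarithm, so no exponential moments are involved.

To interpret $I$, call a measurable function $w(O)\in[0,1]$ a *splitting rule*. It sends a subject to the training set with probability $w(O)$. Its population equations and its relative entropy are
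$$
M_w(\gamma)=E\begin{pmatrix}w\Psi\\(1-w)\mathcal K\end{pmatrix},\qquad
\mathcal R(w)=E\left\{w\log\frac w\pi+(1-w)\log\frac{1-w}{1-\pi}\right\}.
$$
We show in Appendix A.2 that
$$
I(\gamma)=\min\{\mathcal R(w):M_w(\gamma)=0\}, \tag{4}
$$
where the minimum of the empty set is $\infty$.

An *enclosure* is an open set $D\ni\gamma_0$ whose closure is a compact subset of $\Gamma$. Let $\kappa_0=-\log\max(\pi,1-\pi)$, the exponent for drawing an empty training or test set. Put
$$
\kappa(D)=\min\Big\{\kappa_0,\ \inf_{\gamma\in\partial D}I(\gamma)\Big\},\qquad \kappa=\sup_D\kappa(D). \tag{5}
$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Every enclosure has $\kappa(D)>0$. If $0<a<\kappa(D)$, then almost surely, for all large $n$,*
$$
\mathrm{pr}^*(\text{split }b\text{ fails or }\widehat\gamma_b\notin D)\le e^{-an}.
$$

*(b) Assume also (A5). If $a>\kappa$ and $\mathcal C\subset\Gamma$ is compact, then with high probability*
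$$
\mathrm{pr}^*(\text{split }b\text{ fails or }\widehat\gamma_b\notin\mathcal C)\ge e^{-an}.
$$

### 4.2 Multiple Split Asymptotics

Let $g:\Gamma\to\mathbb R^q$ be continuous, and differentiable at $\gamma_0$ with derivative $G$. Let $S$ be the diagonal matrix with entries $\{(1-\pi)/\pi\}^{1/2}$ in the coordinates of $\theta$ and $-\{\pi/(1-\pi)\}^{1/2}$ in those of $\beta$. Define
$$
\epsilon_{ib}=\frac{\delta_{ib}-\pi}{\{\pi(1-\pi)\}^{1/2}},\qquad
\zeta_b=-GJ^{-1}S\,n^{-1/2}\sum_i\epsilon_{ib}\Phi(O_i,\gamma_0),\qquad V=J^{-1}S\Sigma SJ^{-T}.
$$

**Theorem 2.** *Assume (A1)–(A4) and let $0<a<\kappa$. With high probability none of the first $e^{an}$ splits fails, and*
$$
\max_{1\le B\le e^{an}}\Big\|n^{1/2}\{\bar g_B-g(\widetilde\gamma)\}-B^{-1}\sum_{b=1}^B\zeta_b\Big\|=o_P(1).
$$

For fixed $B$, it follows that $n^{1/2}(\bar\gamma_B-\gamma_0)$ is asymptotically normal with covariance $J^{-1}\Sigma J^{-T}+V/B$.

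### 4.3 Increasing Number of Splits Asymptotics

**Theorem 3.** *Assume (A1)–(A4) and let $B_n\to\infty$.*

*(a) For every $0<a<\kappa$ with $B_n\le e^{an}$, and every $g$ as in Section 4.2,*
$$
\max_{B_n\le B\le e^{an}}n^{1/2}\|\bar g_B-g(\widetilde\gamma)\|=o_P(1). \tag{6}
$$

*(b) Assume also (A5). There is an infinitely differentiable $g\ge0$, vanishing near $\gamma_0$, with the following property. Whenever $\liminf n^{-1}\log B_n>\kappa$, with high probability either one of the first $B_n$ splits fails or $\bar g_{B_n}\ge e^n$.*

*(c) Let $L_n\to\infty$ with $L_n\le e^{an}$ for some $a<\kappa$. Omit from the average all failed splits and all splits with $\|g(\widehat\gamma_b)\|>L_n$. Then (6) holds with the supremum over all $B_n\le B\le\infty$.*

Here $B=\infty$ means the average over all splits, weighted by their probabilities. Because (6) is uniform, $B$ may be chosen within the stated range after looking at the data and the split estimates. Confidence intervals for the stacked estimator remain valid when centered at the resulting average.

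Under the smoothness assumed by KCR, the $o_P(n^{-1/2})$ difference can be identified. Dots denote derivatives with respect to $\gamma$.

**Theorem 4.** *Assume (A1)–(A3). Suppose that $\Phi(O,\cdot)$ is twice continuously differentiable on a neighborhood $N$ of $\gamma_0$, with $E\sup_N(\|\Phi\|^2+\|\dot\Phi\|^2+\|\ddot\Phi\|)<\infty$. If $B_n\to\infty$ and $\limsup n^{-1}\log B_n<\kappa$, then*
$$
\bar\gamma_{B_n}-\widetilde\gamma=(nB_n)^{-1/2}\mathcal Z_n+n^{-1}\mu+o_P(n^{-1}).
$$
*Here $\mathcal Z_n$ converges in distribution to $\mathcal Z\sim N(0,V)$ and, with all functions evaluated at $\gamma_0$,*
$$
\mu=J^{-1}\Big\{S\,E(\dot\Phi J^{-1}S\Phi)-\tfrac12E\,\ddot M[\mathcal Z,\mathcal Z]\Big\}.
$$

The vector $\mu$ is the two-stage counterpart of the bagging bias of Chen and Hall (2003). It need not vanish. For $\Psi=W-\theta$ and $\mathcal K=\theta^2-\beta$, its second component is $\mathrm{var}(W)(1-\pi)/\pi$.

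## 5 Two Configurations

The function in Theorem 3(b) is constructed for the purpose. We now find exact thresholds for the KCR estimator $\bar\gamma_B$ itself.

### 5.1 Two Logistic Regressions

Let $W$ and $Y$ be binary, $\Gamma=\mathbb R^p$, $U(\theta)=(f(X;\theta),Z^T)^T$, and
$$
\Psi=X\{W-H(X^T\theta)\},\qquad \mathcal K=U(\theta)[Y-H\{U(\theta)^T\beta\}].
$$
Neither model need be correct. For unit vectors $u$ and $v$, define the misclassification events
$$
E_u=\{(2W-1)u^TX<0\},\qquad E_{\theta,v}=\{(2Y-1)v^TU(\theta)<0\},
$$
and the exponents
$$
\kappa_W=\log\frac1{1-\pi}\,\inf_u\mathrm{pr}(E_u),
$$
$$
\kappa_Y=\inf_{\theta,v}\ \inf\{\mathcal R(w):\ E\,w\Psi(O,\theta)=0,\ w=1\text{ on }E_{\theta,v}\}.
$$

**Proposition 1.** *Assume (A2) and (A4). Let $f$ be continuous in $\theta$, and let $\|X\|$ and $\sup_{\|\theta\|\le t}\|U(\theta)\|$ be integrable for every $t$. Suppose that $\mathrm{pr}(u^TX=0)=\mathrm{pr}\{v^TU(\theta)=0\}=0$ for all $u,v,\theta$. Then $\kappa=\min(\kappa_W,\kappa_Y)$, and (6) holds for $a<\kappa$. If $\liminf n^{-1}\log B_n>\kappa$, then with high probability a split fails, so $\bar\gamma_{B_n}$ does not exist.*

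The role of separation is due to Albert and Anderson (1984). The sample version of $\inf_u\mathrm{pr}(E_u)$ was studied by Christmann and Rousseeuw (2001).

In model (1) with normal $X$, we have $\inf_u\mathrm{pr}(E_u)=e_W$. Since $U=f>0$, the event $E_{\theta,v}$ is $\{Y=0\}$ or $\{Y=1\}$, and the less likely one has probability $e_Y$. The cheapest rule equals $1$ on that event and $\pi$ elsewhere. Its first-stage equation has a solution because $w\ge\pi$ and every $E_u$ has positive probability. Hence $\kappa_Y=e_Y\log(1/\pi)$, which gives the formula of Section 2.

### 5.2 Fieller Problems

KCR relate their simulations to the estimation of a ratio of means. In such problems the average can diverge even though every split drawn has a unique solution.

Take $\pi=1/2$, $k\ge1$, $\Gamma=\{(\theta,\beta)\in\mathbb R^2:\theta\ne0\}$ and
$$
\Psi=W-\theta,\qquad\mathcal K=Y-\beta|\theta|^k.
$$
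Let $Y$ take values in a compact subset of $(0,\infty)$. Let $W$ be bounded, with $EW>0$ and a bounded density that is bounded away from zero on some interval $(-\rho,\rho)$.

**Proposition 2.** *In this model $\kappa=\max_\lambda-E\log\{(1+e^{-\lambda W})/2\}\in(0,\log2)$. Put*
$$
\kappa^{(k)}=\min\Big\{\log2,\ \frac{k\kappa}{k-1}\Big\},\qquad\kappa^{(1)}=\log 2.
$$

*(a) For every $a<\kappa^{(k)}$, (6) holds for $\bar\gamma_B$.*

*(b) If $\liminf n^{-1}\log B_n>\kappa^{(k)}$, there is $c>0$ such that, with high probability, a split fails or $\bar\beta_{B_n}\ge e^{cn}$. If also $\limsup n^{-1}\log B_n<\log2$, then with high probability no split fails.*

For even $k$ the equations are polynomial, and $\kappa^{(k)}\downarrow\kappa$ as $k\to\infty$. So $\kappa$ cannot be replaced by any larger multiple of itself, even for polynomial equations, bounded data and the identity function $g$.

## 6 Discussion

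For smooth equations with $V$ and $\mu$ nonzero there are three regimes. When $B\ll n$, the gap between the split average and the stacked estimator is simulation error of order $(nB)^{-1/2}$. From $B\asymp n$ up to the critical number, it is of order $n^{-1}$. Past the critical number, rare splits can destroy the average. Theorem 3(c) shows that very mild trimming removes this last regime.

Our results are for fixed $p$, and they make no claim when $n^{-1}\log B$ tends to the critical value itself. The exponent $\kappa$ is exact for the class of all smooth functions. A particular function may tolerate more splits, as Proposition 2 quantifies.

## Appendix: Technical Arguments

### A.1 Assumptions

Suprema over parameter sets and selections of solutions are taken to be measurable. The letters $c$ and $C$ denote positive constants that may change from line to line.

**(A1)** For each $\gamma$, the function $\Phi(O,\cdot)$ is almost surely continuous at $\gamma$. Also $\Phi$ is jointly measurable, and $E\sup_{\mathcal C}\|\Phi(O,\cdot)\|<\infty$ for every compact $\mathcal C\subset\Gamma$.

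**(A2)** $\gamma_0$ is the only zero of $M$, and $M$ has a nonsingular derivative $J$ at $\gamma_0$.

**(A3)** Almost surely, for every split with at least $p$ subjects in each set, the solution set of (2) is connected or empty.

**(A4)** For some open neighborhood $N_0$ of $\gamma_0$, the coordinates of $\{\Phi(\cdot,\gamma):\gamma\in N_0\}$ form a Donsker class. Also $E\|\Phi(O,\gamma)-\Phi(O,\gamma_0)\|^2\to0$ as $\gamma\to\gamma_0$.

**(A5)** For every splitting rule with $0<Ew<1$, the function $M_w$ has at most one zero in $\Gamma$.

Uniqueness of solutions implies (A3). Condition (A4) holds if $\Phi(O,\gamma_0)$ and a local Lipschitz constant of $\Phi(O,\cdot)$ are square integrable. It also allows the discontinuous functions of quantile regression.

We use the following standard results.

**(T1) Brouwer degree** (Deimling, 1985, Chapter 1). Let $D$ be bounded and open, and let $f_0,f_1:\bar D\to\mathbb R^p$ be continuous. Suppose no convex combination of $f_0$ and $f_1$ has a zero on $\partial D$. If $f_0$ has exactly one zero in $D$, with nonsingular derivative there, then $f_1$ has a zero in $D$.

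**(T2) Uniform law of large numbers** (Newey and McFadden, 1994, Lemma 2.4). For a function satisfying (A1), the mean is continuous, and sample means converge to it in probability, uniformly on compact sets.

**(T3) Donsker classes** (van der Vaart and Wellner, 1996, Sections 2.3 and 2.10). A Donsker class with bounded means stays Donsker after multiplication by a fixed bounded function. The supremum of its empirical process is bounded in $L^r$ for $r<2$, and so is uniformly integrable.

**(T4) Doob's inequality for reversed submartingales.** The running means $\bar\xi_B$ of independent, identically distributed, integrable vectors satisfy $\mathrm{pr}(\sup_{B\ge B_0}\|\bar\xi_B\|>t)\le E\|\bar\xi_{B_0}\|/t$.

**(T5) Minimax theorem** (Sion, 1958). If $L(w,\lambda)$ is convex and lower semicontinuous in $w$ on a compact convex set, and affine in $\lambda\in\mathbb R^p$, then $\min_w\sup_\lambda L=\sup_\lambda\min_wL$.

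### A.2 Theory for a Single Split from Section 4.1

Put $\ell(x,y)=-\log\{\pi e^{-x}+(1-\pi)e^{-y}\}$. This function is Lipschitz, and $\ell(x,y)\le\pi x+(1-\pi)y$ by Jensen's inequality. We write $M_\pi$ for $M_w$ with $w\equiv\pi$.

**Proof of (4).** The splitting rules form a convex set that is compact in the weak-star topology of $L^\infty$. On this set that topology agrees with the weak topology of $L^2$. The functional $\mathcal R$ is convex and $L^2$-continuous, hence weakly lower semicontinuous.

Apply (T5) to $\mathcal R(w)+\lambda^TM_w(\gamma)$. The supremum over $\lambda$ is $\mathcal R(w)$ if $M_w(\gamma)=0$ and is infinite otherwise. Minimizing pointwise over $w$ gives $E\ell(\lambda_1^T\Psi,\lambda_2^T\mathcal K)$, the quantity in (3). ∎

**Proof of Theorem 1(a).** By dominated convergence, $E\ell(\lambda_1^T\Psi,\lambda_2^T\mathcal K)$ is continuous in $\gamma$, so $I$ is lower semicontinuous. This expectation vanishes at $\lambda=0$ and has gradient $M_\pi(\gamma)$ there. Hence $I(\gamma)>0$ for $\gamma\ne\gamma_0$. The infimum over the compact set $\partial D$ is therefore attained and positive.

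Fix $a<a'<\kappa(D)$. For $\gamma\in\partial D$, choose $\lambda$ with $E\ell(\lambda_1^T\Psi,\lambda_2^T\mathcal K)>a'$. For a ball $N$ about $\gamma$ and $\eta>0$, put
$$
A=\inf_N\lambda_1^T\Psi-\eta,\qquad A'=\inf_N\lambda_2^T\mathcal K-\eta.
$$
By (A1), $E\ell(A,A')>a'$ if $N$ and $\eta$ are small enough. Throughout $N$,
$$
\lambda^TF_b\ge\eta+n^{-1}\sum_i\{\delta_{ib}A_i+(1-\delta_{ib})A_i'\}.
$$
Markov's inequality and the strong law give, almost surely for large $n$,
$$
\mathrm{pr}^*\Big(\inf_N\lambda^TF_b\le\eta\Big)\le\exp\Big\{-\sum_i\ell(A_i,A_i')\Big\}\le e^{-a'n}.
$$
Also $E\{\pi A+(1-\pi)A'\}\ge E\ell(A,A')>0$, so $\lambda^TM_\pi>\eta$ on $N$.

Choose finitely many such balls $N_j$ whose concentric balls of half the radius cover $\partial D$. Outside an event of conditional probability at most $Ce^{-a'n}$, we have $\lambda_{(j)}^TF_b>\eta_j$ on $N_j$ for every $j$. In that case (2) has no solution on $\partial D$.

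Let $F_b^t(\gamma)$ be the average of $F_b$ over the ball of radius $t$ about $\gamma$. For small $t$ it is continuous on $\bar D$. At each point of $\partial D$, both $F_b^t$ and $M_\pi$ have positive inner product with some $\lambda_{(j)}$. By (T1) and (A2), $F_b^t$ has a zero in $D$. Any limit point of these zeros as $t\to0$ solves (2), and so lies in $D$.

The conditional probability that either set has fewer than $p$ subjects is $O(n^pe^{-\kappa_0n})$. Otherwise the solution set is connected, meets $D$ and misses $\partial D$, so it is contained in $D$. ∎

The same argument with $\delta_{ib}$ replaced by $\pi$ shows that the stacked equation eventually has a solution in any given enclosure. Thus $\widetilde\gamma\to\gamma_0$ almost surely.

**Lemma 1.** *Let $w$ be a splitting rule and $a>\mathcal R(w)$. Let $\mathcal A_n$ be events determined by the data and one split. If $\mathcal A_n$ has high probability when the split is drawn by $w$, then $\mathrm{pr}^*(\mathcal A_n)\ge e^{-an}$ with high probability.*

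*Proof.* Let $Q^*$ be the law of the split under $w$, given the data. Under the joint law of the data and this split, $\log(dQ^*/d\,\mathrm{pr}^*)$ is a sum of independent, identically distributed terms with mean $\mathcal R(w)$. Take $\mathcal R(w)<a'<a$. With high probability, the event $\mathcal A_n\cap\{dQ^*/d\,\mathrm{pr}^*\le e^{a'n}\}$ has $Q^*$-probability at least $1/2$. Then $\mathrm{pr}^*(\mathcal A_n)\ge e^{-a'n}/2$. ∎

We also use the following consequence of Chebyshev's inequality.

**(F)** If $q_n=\mathrm{pr}^*(\mathcal A_n)$ and $B_nq_n\to\infty$ in probability, then with high probability a fraction at least $q_n/2$ of the first $B_n$ splits lie in $\mathcal A_n$.

**Proof of Theorem 1(b).** If $\kappa=\kappa_0$, use the event that one set is empty. Otherwise take an enclosure $D\supset\mathcal C$. Some $\gamma\in\partial D$ has $I(\gamma)\le\kappa$. By (4) there is a rule with $M_w(\gamma)=0$ and $\mathcal R(w)\le\kappa<\kappa_0$. The last inequality forces $0<Ew<1$.

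By (A5), $M_w$ has no zero in $\mathcal C$. When the split is drawn by $w$, (T2) shows that $F_b\to M_w$ uniformly on a compact neighborhood of $\mathcal C$. So, with high probability, (2) has no solution in $\mathcal C$. Apply Lemma 1. ∎

### A.3 Asymptotic Equivalence to Stacked Estimating Equations

Let $\chi_b\in\{0,1\}$ indicate that split $b$ is kept. It is the same function of the data and the split for each $b$, and it vanishes on failed splits. Let $\bar g_B^\chi$ be the average over the kept splits among the first $B$. Bars denote running means.

**Lemma 2.** *Assume (A1)–(A4). Suppose that, for large $n$, $\chi_b=1$ whenever $\widehat\gamma_b$ lies in a fixed neighborhood of $\gamma_0$. Suppose also that, for some compact $\mathcal C\subset\Gamma$,*
$$
n^{1/2}E^*\{\chi_1\|g(\widehat\gamma_1)\|\,1(\widehat\gamma_1\notin\mathcal C)\}=o_P(1). \tag{A.1}
$$
*Then $\sup_{B\ge1}\|n^{1/2}\{\bar g_B^\chi-g(\widetilde\gamma)\}-\bar\zeta_B\|=o_P(1)$. For every $B_n\to\infty$, moreover, $\sup_{B\ge B_n}\|\bar\zeta_B\|=o_P(1)$.*

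*Proof.* Dividing the two blocks of (2) by $\pi$ and $1-\pi$ turns it into $M+n^{-1/2}\mathbb G_b=0$, where
$$
\mathbb G_b(\gamma)=n^{-1/2}\sum_i\{(\mathrm{Id}+\epsilon_{ib}S)\Phi(O_i,\gamma)-M(\gamma)\}.
$$
By (A4) and (T3), this process is asymptotically equicontinuous at $\gamma_0$, and $\sup_{N_0}\|\mathbb G_b\|$ is uniformly integrable.

Choose a small ball $D_0\subset N_0$ about $\gamma_0$ on which splits are kept and
$$
\|M(\gamma)\|\ge c\|\gamma-\gamma_0\|,\qquad\|g(\gamma)-g(\gamma_0)\|\le C\|\gamma-\gamma_0\|.
$$
Suppose $\widehat\gamma_b\in D_0$. Since $M$ is continuous, $-n^{1/2}M(\widehat\gamma_b)$ lies in the closed convex hull of $\mathbb G_b(N)$ for every neighborhood $N$ of $\widehat\gamma_b$. Therefore
$$
n^{1/2}\|\widehat\gamma_b-\gamma_0\|\le C\sup_{N_0}\|\mathbb G_b\|.
$$
Equicontinuity then gives $n^{1/2}M(\widehat\gamma_b)=-\mathbb G_b(\gamma_0)+o_P(1)$.

By Theorem 1(a), $\widehat\gamma_b\in D_0$ with high probability. Hence
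$$
\Delta_b^0=n^{1/2}\{g(\widehat\gamma_b)-g(\gamma_0)\}1(\widehat\gamma_b\in D_0)+GJ^{-1}\mathbb G_b(\gamma_0)
$$
tends to zero in probability. Its norm is at most $C\sup_{N_0}\|\mathbb G_b\|$, so $E\|\Delta_1^0\|\to0$. The same argument for the stacked equation gives
$$
n^{1/2}\{g(\widetilde\gamma)-g(\gamma_0)\}=\zeta_0+o_P(1),\qquad\zeta_0=-GJ^{-1}n^{-1/2}\sum_i\Phi(O_i,\gamma_0).
$$

Define $\Delta_b$ like $\Delta_b^0$, with $\chi_b$ in place of the indicator. Since $g$ is bounded on $\mathcal C$, Theorem 1(a) and (A.1) give
$$
E^*\|\Delta_1-\Delta_1^0\|\le Cn^{1/2}e^{-cn}+o_P(1).
$$
Thus $E^*\|\Delta_1\|=o_P(1)$. Also $E^*(1-\chi_1)=o_P(1)$.

Now apply (T4) conditionally on the data. It gives $\sup_B\|\bar\Delta_B\|=o_P(1)$ and $\sup_B|1-\bar\chi_B|=o_P(1)$. The $\zeta_b$, $b\ge1$, are conditionally centered with $E\|\zeta_b\|^2$ constant. So (T4) also gives $\sup_{B\ge B_0}\|\bar\zeta_B\|=O_P(B_0^{-1/2})$ for any sequence $B_0\ge1$. The lemma follows from the identity
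$$
n^{1/2}\{\bar g_B^\chi-g(\gamma_0)\}=(\zeta_0+\bar\zeta_B+\bar\Delta_B)/\bar\chi_B.\qquad∎
$$

**Proof of Theorems 2, 3(a) and 3(c).** Choose an enclosure $D$ and a number $a'$ with $a<a'<\kappa(D)$.

First let $\chi_b$ indicate that split $b$ does not fail and $\widehat\gamma_b\in D$. Then (A.1) is trivial with $\mathcal C=\bar D$. By Theorem 1(a), all of the first $e^{an}$ splits are kept, except with conditional probability at most $e^{(a-a')n}$. Lemma 2 gives Theorems 2 and 3(a).

For 3(c), let $\chi_b$ indicate the splits that are not omitted. With high probability the left side of (A.1) is at most $n^{1/2}L_ne^{-a'n}$, which tends to zero. Apply Lemma 2. The case $B=\infty$ follows by letting $B\to\infty$ with $n$ fixed. ∎

**Proof of Theorem 3(b).** Take increasing compact sets $\mathcal C_j\subset\Gamma$ whose interiors cover $\Gamma$, with $\gamma_0$ interior to $\mathcal C_1$. By Theorem 1(b) and a diagonal argument, there is a sequence $j(n)\to\infty$ such that, with high probability,
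$$
q_n=\mathrm{pr}^*(\text{split }b\text{ fails or }\widehat\gamma_b\notin\mathcal C_{j(n)})\ge e^{-\{\kappa+1/j(n)\}n}.
$$
Consider the function $\gamma\mapsto\sup_ne^{n^2}1(\gamma\notin\mathcal C_{j(n)})$. It vanishes on $\mathcal C_1$, and it is locally bounded because $j(n)\to\infty$. A partition of unity gives a smooth majorant $g$ that vanishes near $\gamma_0$.

If $\liminf n^{-1}\log B_n>\kappa$, then $B_nq_n\to\infty$ in probability. By (F), with high probability a split fails or $\bar g_{B_n}\ge e^{n^2}q_n/2\ge e^n$. ∎

### A.4 Taylor Expansion for Theorem 4

Choose an enclosure $D$ with $\kappa(D)>\limsup n^{-1}\log B_n$. With high probability all $B_n$ estimates exist and lie in $D$. For one split, put $h=\widehat\gamma_b-\widetilde\gamma$ and
$$
\widetilde J=n^{-1}\sum_i\dot\Phi(O_i,\widetilde\gamma),\quad
\xi=n^{-1}\sum_i\epsilon_{ib}\Phi(O_i,\widetilde\gamma),\quad
\Xi=n^{-1}\sum_i\epsilon_{ib}\dot\Phi(O_i,\widetilde\gamma).
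$$
Fix a small $r>0$. We work on a data event of high probability on which $\|\widetilde\gamma-\gamma_0\|<r$, and on which $\|\widetilde J^{-1}\|$ and the sample mean of the envelope in Theorem 4 are bounded.

By Hoeffding's inequality, $n^{1/2}\xi$ and $n^{1/2}\Xi$ are then uniformly sub-Gaussian under $\mathrm{pr}^*$. Together with Theorem 1(a), this shows that
$$
\mathcal A=\{\|\widehat\gamma_b-\gamma_0\|<r,\ \|\Xi\|\le r\}
$$
has conditional probability at least $1-Ce^{-cn}$.

On $\mathcal A$, Taylor expansion of the rescaled split equation about $\widetilde\gamma$ gives
$$
\|\widetilde Jh+S\xi+S\Xi h+\tfrac12\ddot M(\gamma_0)[h,h]\|\le\omega\|h\|^2.
$$
Here $\omega$ is the supremum of $\|n^{-1}\sum_i(\mathrm{Id}+\epsilon_{ib}S)\ddot\Phi(O_i,\cdot)-\ddot M(\gamma_0)\|$ on the segment from $\widetilde\gamma$ to $\widehat\gamma_b$. It is bounded on $\mathcal A$, and it is $o_P(1)$ by (T2) and consistency. For $r$ small enough, the display implies $\|h\|\le C\|\xi\|$.

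Define
$$
h_1=-\widetilde J^{-1}S\xi,\qquad h_2=-\widetilde J^{-1}\{S\Xi h_1+\tfrac12\ddot M(\gamma_0)[h_1,h_1]\}.
$$
Substituting back gives, on $\mathcal A$, first $\|h-h_1\|\le C(\|\xi\|+\|\Xi\|)^2$ and then
$$
\|h-h_1-h_2\|\le C(\|\xi\|+\|\Xi\|)^3+C\omega\|\xi\|^2.
$$
The Cauchy–Schwarz inequality, used on $\mathcal A$ and on its complement, yields
$$
E^*\|h\,1(\widehat\gamma_b\in D)-h_1-h_2\|=o_P(n^{-1}).
$$
By Markov's inequality, the average of these remainders over the $B_n$ splits is $o_P(n^{-1})$.

The $\epsilon_{ib}$ are uncorrelated with unit variance, so (T2) gives $nE^*h_2\to\mu$ in probability. The conditional variance of $nh_2$ is bounded. Hence the average of $h_2$ is $\mu/n+o_P(n^{-1})$.

The average of $h_1$ is $(nB_n)^{-1/2}\mathcal Z_n$, where
$$
\mathcal Z_n=-\widetilde J^{-1}S(nB_n)^{-1/2}\sum_{i,b}\epsilon_{ib}\Phi(O_i,\widetilde\gamma).
$$
Its conditional covariance tends to $V$, and $\max_i\|\Phi(O_i,\widetilde\gamma)\|=o_P(n^{1/2})$. Lindeberg's theorem completes the proof. ∎

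### A.5 Proof of Proposition 1

Condition (A1) is immediate. For (A3), the training vectors $X_i$ almost surely span, so the first stage has at most one solution. Given that solution, the test vectors $U_i(\widehat\theta_b)$ are independent and put no mass on proper subspaces. They span too, so the second stage has at most one solution.

Write $\kappa'=\min(\kappa_W,\kappa_Y)$. The rule $w\equiv1$ gives $\kappa_Y\le\log(1/\pi)$, and clearly $\kappa_W\le-\log(1-\pi)$. Thus $\kappa'\le\kappa_0$.

*Lower bound on $\kappa$.* Taking large balls in (5), it suffices to show that $\liminf_{\|\gamma\|\to\infty}I(\gamma)\ge\kappa'$. Let $\|\gamma_j\|\to\infty$ with $I(\gamma_j)$ tending to a finite limit, and let $w_j$ attain (4). Along a subsequence $w_j\to w$ in the weak-star topology, and $\mathcal R(w)\le\lim I(\gamma_j)$. After passing to a further subsequence there are two cases.

In the first, $\|\theta_j\|\to\infty$ and $u_j=\theta_j/\|\theta_j\|\to u$. Then $u_j^T\Psi(O,\theta_j)\to-|u^TX|1(E_u)$ in $L^1$. Since $E\,w_ju_j^T\Psi(O,\theta_j)=0$, we get $w=0$ almost surely on $E_u$. Hence $\mathcal R(w)\ge\kappa_W$.

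In the second, $\theta_j\to\theta$, $\|\beta_j\|\to\infty$ and $\beta_j/\|\beta_j\|\to v$. Then $E\,w\Psi(O,\theta)=0$, and the same argument applied to $\mathcal K$ gives $w=1$ on $E_{\theta,v}$. Hence $\mathcal R(w)\ge\kappa_Y$.

*Failure above $\kappa'$.* We show that, for each $a>\kappa'$, a split fails with conditional probability at least $e^{-an}$, with high probability. By Theorem 1(a) this gives $\kappa\le\kappa'$, and by (F) it gives the last assertion. If $a>\kappa_0$, an empty set suffices, so assume $a\le\kappa_0$.

If $a>\kappa_W$, choose $u$ so that the rule $w=\pi1(E_u^c)$ has $\mathcal R(w)<a$. Under this rule every training subject has $u^T\Psi(O_i,\theta)>0$ for all $\theta$. The split fails, and Lemma 1 applies.

If $a>\kappa_Y$, take $(w,\theta,v)$ as in the definition of $\kappa_Y$ with $\mathcal R(w)<a$. A rule taking only the values $0$ and $1$ costs at least $\kappa_0$. So, for some $\eta>0$, the event
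$$
\mathcal T=\{\eta<w<1-\eta,\ \|X\|\le1/\eta\}
$$
has positive probability. As $r\downarrow0$, the events
$$
E^r=\Big\{\inf_{\|\theta'-\theta\|\le r}(2Y-1)v^TU(\theta')\le0\Big\}
$$
decrease to $E_{\theta,v}$, up to a null set.

Define $w_r$ to be $1$ on $E^r$, to be $w+c_r^T\Psi(O,\theta)$ on $\mathcal T\setminus E^r$, and to be $w$ elsewhere. Here
$$
c_r=-[E\{\Psi\Psi^T1(\mathcal T\setminus E^r)\}]^{-1}E\{(1-w)\Psi\,1(E^r)\},
$$
so that $E\,w_r\Psi(O,\theta)=0$. The matrix tends to the positive definite $E\{\Psi\Psi^T1(\mathcal T)\}$, and the last expectation tends to zero. Therefore $c_r\to0$. For small $r$, $w_r$ is a splitting rule with $\mathcal R(w_r)<a$.

Under $w_r$, the normalized training log likelihood is concave and converges to a strictly concave function maximized at $\theta$. So $\|\widehat\theta_b-\theta\|\le r$ with high probability. All test subjects lie outside $E^r$, and hence have $v^T\mathcal K(O_i,\beta,\widehat\theta_b)>0$ for every $\beta$. The split fails, and Lemma 1 applies. ∎

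### A.6 Proof of Proposition 2

Conditions (A1)–(A4) are immediate. Write $T=\sum_i\delta_{ib}W_i$. Almost surely no nonempty subset of the $W_i$ sums to zero. A split therefore fails only if one set has fewer than two subjects, which has conditional probability $O(n2^{-n})$. For every other split,
$$
c|T|^{-k}\le\widehat\beta_b\le Cn^k|T|^{-k}. \tag{A.2}
$$

*The value of $\kappa$.* Let $\kappa_*$ be the maximum in the statement. Since $W$ takes both signs and $EW>0$, it is attained at some $\lambda>0$, and $0<\kappa_*<\log2$. The rule $w=(1+e^{\lambda W})^{-1}$ satisfies $E\,wW=0$ and $\mathcal R(w)=\kappa_*$.

The rules $(1-t)/2+tw$, $0\le t<1$, cost at most $\kappa_*$ by convexity. Their population solutions form a continuous path from $\gamma_0$ along which $\theta\to0$. This path meets the boundary of every enclosure, so $\kappa\le\kappa_*$.

Conversely, let $a<\kappa_*$ and $I(\gamma)\le a$. By (4), $|\theta|\le C$ and $|\beta|\le C|\theta|^{-k}$. Also $I(\gamma)\ge E\ell\{\lambda(W-\theta),0\}$, which tends to $\kappa_*$ as $\theta\to0$. So $\{I\le a\}$ lies in a compact subset of $\Gamma$, and hence in an enclosure. This gives $\kappa\ge a$, and so $\kappa=\kappa_*$.

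Let $Q^*$ be the conditional law of a split drawn by $w$. By the strong law,
$$
d\,\mathrm{pr}^*/dQ^*=\exp\{\lambda T-\kappa n+o(n)\}, \tag{A.3}
$$
where the $o(n)$ term depends only on the data.

*Part (a).* Under the joint law of the data and a split drawn by $w$, the $W_i$ are independent given the split and have bounded densities. Given any nonempty training set, $T$ therefore has density at most $C$.

Choose $r>0$ with $r>a-\kappa$ and $(k-1)r<\kappa$. Keep a split if it does not fail and $|T|>e^{-rn}$. By (A.3) and Markov's inequality, a split is omitted with conditional probability
$$
O(n2^{-n})+e^{-\kappa n+o(n)}O_P(e^{-rn})=o_P(e^{-an}).
$$
So all of the first $e^{an}$ splits are kept, with high probability.

Estimates with $|\widehat\theta_b|\ge\eta$ lie in a compact subset of $\Gamma$, and the others have $|T|\le\eta n$. By (A.3) and the density bound,
$$
E^*\{|T|^{-k}1(e^{-rn}<|T|\le\eta n)\}\le e^{(\lambda\eta-\kappa)n+o(n)}\,O_P(ne^{(k-1)rn}).
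$$
This is exponentially small if $\eta$ is small. With (A.2) it verifies (A.1), and Lemma 2 proves (a).

*Part (b).* The assertion that no split fails follows from the union bound. If $\kappa^{(k)}=\log2$, apply (F) to the empty training set. Otherwise choose $r$ with
$$
\frac{\kappa}{k-1}<r<\min\{\log2,\ \liminf n^{-1}\log B_n\}-\kappa,
$$
and put $t=e^{-rn}$. We claim that, with high probability,
$$
\mathrm{pr}^*(|T|\le t)\ge e^{-(\kappa+r)n+o(n)}. \tag{A.4}
$$
Given (A.4), (F) and (A.2) show that a split fails or $\bar\beta_{B_n}\ge e^{\{(k-1)r-\kappa\}n+o(n)}$. This proves (b).

We prove (A.4) by a second moment argument of the kind used for random partitions and subset sums (Karmarkar et al., 1986; see also Lueker, 1998). Set aside two batches of $m=\lceil n^{3/4}\rceil$ subjects. Let $T'$ be the training sum over the remaining subjects, and let $Q^*$ now refer to those subjects only. Formula (A.3) still holds with $T'$ in place of $T$. On $\mathcal X=[-n^{3/5},n^{3/5}]$ define
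$$
\phi(x)=(2t)^{-1}Q^*(|T'+x|\le t).
$$
Since $E\,wW=0$, Chebyshev's inequality gives $\int_{\mathcal X}\phi\to1$ in probability.

Let $T''$ come from a second, conditionally independent split drawn from $Q^*$. Then
$$
\int_{\mathcal X}\phi^2\le(2t)^{-1}(Q^*\otimes Q^*)(|T'-T''|\le2t,\ |T'|\le n^{3/5}+1).
$$
By (A.3), identical pairs of splits contribute at most $t^{-1}e^{-(\log2-\kappa)n+o(n)}$, which tends to zero. Given two different splits, the $W_i$ are independent with bounded densities, and one of them enters $T'-T''$ with coefficient $\pm1$. Such pairs therefore contribute $O(1)$ in expectation. Hence $\int_{\mathcal X}\phi^2=O_P(1)$.

Let $\mathcal G=\{x\in\mathcal X:\phi(x)\ge1/n\}$. With high probability $\int_{\mathcal G}\phi\ge1/2$, and by Cauchy–Schwarz $\mathcal G$ has Lebesgue measure at least $1/\log n$. Some interval of length $\rho$, centered at a point $x_0\in\mathcal X$, then contains a part of $\mathcal G$ of measure at least $n^{-2/3}$.

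With high probability the first batch has at least $cm$ values in each of $(\rho/4,\rho/2)$ and $(-\rho/2,-\rho/4)$. Adding such values one at a time produces a subset whose sum $y$ is within $\rho/2$ of $x_0$. Thus $(\mathcal G-y)\cap(-\rho,\rho)$ has measure at least $n^{-2/3}$.

The second batch is independent of $\mathcal G$ and $y$. With probability at least $1-\exp(-cmn^{-2/3})\to1$, it contains a value $W_j$ with $y+W_j\in\mathcal G$.

Require that the subset summing to $y$ and subject $j$ be exactly the training members of the two batches. This has conditional probability $2^{-2m}$. By (A.3),
$$
\mathrm{pr}^*(|T|\le t)\ge2^{-2m}e^{-\kappa n+o(n)}\,2t\,\phi(y+W_j)\ge e^{-(\kappa+r)n+o(n)},
$$
which is (A.4). ∎
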